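# Vector-valued Privacy-Preserving Average Consensus without Switching: The Exact Limit of Constant Matrix Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-weighted consensus with lifted agent states has so far been made private by switching the edge weights. This paper determines exactly what the same protocol can hide from a coalition of honest-but-curious agents when the weights are constant and the graph is connected and undirected. Under any constant weights that compute the exact average, even secret ones, the coalition learns the sum over each connected component of the other agents, every value in a component of at most two agents, and the values of certain cut vertices. Conversely, one profile of constant, public, positive semi-definite weights, designed from the graph alone, reveals nothing else to any coalition. On a 2-connected graph, an agent can therefore be protected if and only if its component has at least three agents. For $d$-dimensional data and maximum degree $\Delta$, the least lifted dimension that attains this limit is $\Theta(d\Delta)$ on 5-connected graphs, $O(d\Delta^4)$ on 3-connected graphs, and $\Theta(dn)$ on the cycle with $n\ge4$ agents. On graphs with cut vertices, our construction may need exponential dimension.

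## 1. Introduction

Average consensus lets a group of agents compute the mean of their data through exchanges between neighbors. It underlies many methods of distributed estimation, control and optimization. In its standard form, however, the first message of every agent is its own datum. Privacy-preserving average consensus (PPAC) asks for the mean while keeping the individual data hidden from other participants.

### Literature Review

Most PPAC algorithms add a mechanism to the consensus iteration. Examples are differentially private noise [2], decaying correlated noise [3], homomorphic encryption [4], and state decomposition with secret first-step weights [6]. Gupta, Katz and Chopra [5] use a preliminary masking phase, after which a coalition that does not disconnect the graph learns only the sum of the other inputs.

Another line of work obtains privacy from unobservable modes of a time-invariant system. Such modes can be created by designing the network [7], or by assigning eigenvectors that vanish at prescribed nodes [8]. They can also come from internal dynamics of the agents, in the form of private subnetworks [9], integrators [10], or dual variables [11]. In [11], one honest neighbor suffices. We borrow the idea of hiding data in unobservable eigenvectors from this literature. In the protocol studied here, agents have no internal dynamics: a state changes only through flows along edges.

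Pan, Shao, Lu, Mesbahi, Li and Xi [1] proposed to obtain privacy from matrix-weighted consensus [12] itself. Each agent appends virtual coordinates to its state, and sends only the product of this state with a singular weight matrix. They identified the central difficulty of this approach: privacy requires singular weights, while singular weights tend to prevent consensus. They resolved it by switching the weights, and argued through an example that switching is needed. Their algorithm protects every agent with a legitimate neighbor. Its first step uses secret weights, chosen according to which neighbors are curious. Shang [13] extended the switching approach to matrix-scaled consensus.

This leaves open whether the conflict between privacy and consensus is real, that is, how much the unmodified, time-invariant protocol can hide.

**Contributions.** We answer this question for every connected undirected graph and every honest-but-curious coalition. Call the components of the graph without the coalition its *legitimate components*.

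1. With any constant weights that achieve exact average consensus, the coalition learns three things: the sum over each legitimate component, the values in components of size at most two, and the values of certain cut vertices that we call gates. This holds even if the weights are secret. The one-neighbor guarantee of [1] is thus unattainable with constant weights.
2. A single profile of constant, public, positive semi-definite weights reveals nothing else, to all coalitions simultaneously. Its design uses the graph, but not the identity of the curious agents.
3. On every 5-connected graph, the least lifted dimension that attains this limit lies between $d\lfloor\Delta/2\rfloor$ and $46d\Delta$. On 3-connected graphs it is at most $324d\Delta^4$, independently of the number of agents. On cycles it grows linearly with the number of agents.

Thus, within this protocol, switching and secret weights can add protection only for components of size two and for gates. Matrix-valued coupling is essential: on a cycle, constant public weights that commute hide nothing from even one agent. Finally, time invariance lets the guarantee extend to inputs that arrive over time.

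The problem is formulated in §2 and the weights are designed in §3. Consensus, privacy and the lifted dimension are analyzed in §4, §5 and §6. An example is given in §7, and §8 concludes.

## 2. Notation and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected undirected graph with $n\ge3$ vertices, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. It is $\kappa$-*connected* if $n>\kappa$ and deleting fewer than $\kappa$ vertices leaves it connected. A vertex set is *connected* if it induces a connected subgraph. A *triple* is a connected set of three vertices.

For $X\subseteq\mathcal V$, let $\mathbf 1_X$ be its indicator and $\partial X$ the set of edges with exactly one end in $X$. For a function $z$ on $\mathcal V$, write $\nabla z(i,j)=z_i-z_j$. The orthogonal projection onto the span of a set $W$ is $P[W]$, and $P^\perp[W]=I-P[W]$.

### 2.1. Matrix-weighted Average Consensus

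Agent $i$ holds a datum $s_i\in\mathbb R^d$ and a lifted state $x_i(k)\in\mathbb R^D$. The matrix $R$ extracts the last $d$ coordinates, which form the *real state*. The other coordinates form the *virtual state*. The agent sets $Rx_i(0)=s_i$, chooses its virtual state privately and arbitrarily, and runs

$$x_i(k+1)=x_i(k)+\sigma\sum_{j\in\mathcal N_i}A_{ij}\big(x_j(k)-x_i(k)\big). \tag{1}$$

Here $\sigma>0$ is fixed, and the *profile* $\{A_{ij}=A_{ji}\}$ consists of constant $D\times D$ matrices. With $(Lz)_i=\sum_{j\in\mathcal N_i}A_{ij}(z_i-z_j)$, the dynamics is $x(k+1)=(I-\sigma L)x(k)$. We call $z$ a *null vector* if $A_{ij}(z_i-z_j)=0$ on every edge.

**Definition 1.** A profile is *admissible* if $Rx_i(k)\to\frac1n\sum_js_j$ for every $i$ and every $x(0)$. It achieves *full consensus* if the virtual states also converge to their average.

**Lemma 1.**

(a) If a profile is admissible, then $Rz_i$ is independent of $i$ for every null vector $z$. In particular, if $\emptyset\ne B\ne\mathcal V$ and $A_ew=0$ for all $e\in\partial B$, then $Rw=0$.

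(b) Suppose the weights are symmetric positive semi-definite and $\sigma\lambda_{\max}(L)<2$. If $Rz_i$ is independent of $i$ for every null vector $z$, then the profile is admissible and convergence is exponential. If every null vector is constant, it achieves full consensus.

*Proof.* (a) A null vector is an equilibrium of (1). For the second claim, take $z_i=w$ on $B$ and $z_i=0$ elsewhere.

(b) As in [12], $z^\top Lz=\sum_{\{i,j\}\in\mathcal E}(z_i-z_j)^\top A_{ij}(z_i-z_j)$, so the null vectors form the kernel of $L$. Hence $x(k)$ converges exponentially to a null vector. The sum $\sum_ix_i(k)$ is conserved, which identifies the limit. ∎

### 2.2. Consensus with Privacy

As in [1], agent $j$ sends to its neighbor $i$ only the message

$$y_{j\to i}(k)=A_{ij}x_j(k).$$

This is enough for $i$ to evaluate (1). A message is seen only by its sender and its receiver.

### 2.3. Attacker Model and Privacy Definition

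A *coalition* is a set $S$ with $\emptyset\ne S\ne\mathcal V$. Its members follow the protocol and pool what they see. Its *observation* consists of $\mathcal G,\sigma,D$ and

$$\{x_a(k),\ A_{aj},\ y_{j\to a}(k):\ a\in S,\ j\in\mathcal N_a,\ k\ge0\}.$$

An *execution* is an admissible profile together with an initial state. The following is the privacy notion of [1].

**Definition 2.** In a given execution, agent $b\notin S$ is *private against $S$* if, for every $\bar s_b\in\mathbb R^d$, some execution in which $b$ holds $\bar s_b$ gives $S$ the same observation. For *public* weights, this second execution must use the same profile. For *secret* weights, it may use any admissible profile.

Our positive results use public weights. Our impossibility theorem and dimension lower bounds allow secret weights, which need not be symmetric or semi-definite matrices.

### 2.4. Objectives

Let $C$ be a connected set. A vertex $i\in C$ is a *gate* of $C$ if some component of $\mathcal G-C$ has $i$ as its only neighbor in $C$. If $|C|\ge2$, every gate is a cut vertex of $\mathcal G$. Such a set therefore has no gates when $\mathcal G$ is 2-connected.

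An agent outside $S$ is *exposed* if its legitimate component has at most two agents, or if it is a gate of that component. Let $\Lambda_S(s)$ be the list of

- the data of the members of $S$,
- the data of the exposed agents,
- the sums $\sum_{i\in C}s_i$ over the legitimate components $C$.

**Definition 3.** An admissible profile is *optimally private* if the following holds for every coalition $S$. For every $x(0)$ with data $s$, and every $\bar s$ with $\Lambda_S(\bar s)=\Lambda_S(s)$, there is an initial state with data $\bar s$ that gives $S$ the same observation under the same profile.

We will show that $\Lambda_S(s)$ always leaks, that optimally private profiles exist, and how large $D$ must be.

## 3. Algorithm Design

### 3.1. Agent State Lifting

We build the lifted space from blocks. A *block* of dimension $N$ consists of symmetric positive semi-definite $N\times N$ weights of norm at most 2, and a *read-out* vector $\rho\in\mathbb R^N$. It is *sound* if $\rho^\top z_i$ is independent of $i$ for every null vector $z$. It is *rigid* if every null vector is constant. The latter term comes from the analogous problem for linked rigid bodies [14].

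A *hidden mode on* $C\subseteq\mathcal V$ is a vector $u=(u_i)$ such that

$$Lu=2u,\qquad u_i=0\ \ (i\notin C),\qquad A_{ij}u_i=0\ \ (i\in C,\ j\in\mathcal N_i\setminus C). \tag{2}$$

Its *pattern* is $(\rho^\top u_i)_{i\in\mathcal V}$. A hidden mode on $C$ is also a hidden mode on every superset of $C$.

To *assemble* finitely many blocks, take the direct sum of their weights on each edge and form its Kronecker product with $I_d$. Concatenate the read-outs into a vector $\rho$, which will always be nonzero, and put $R=\|\rho\|^{-1}\rho^\top\otimes I_d$. The rows of $R$ are orthonormal. One orthogonal change of basis, common to all agents, therefore makes $R$ the extraction of the last $d$ coordinates. The lifted dimension is $d$ times the sum of the block dimensions.

### 3.2. Constant Matrix-valued Edge Weight

Let $C$ be a connected set with $|C|\ge3$. Let $\mathcal P_C\subseteq\mathbb R^{\mathcal V}$ be the space of vectors that sum to zero, vanish outside $C$, and vanish at the gates of $C$. We define a block for each $\theta\in\mathcal P_C$.

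Choose an oriented spanning tree of $C$, and an orthonormal basis $\{v_e\}$ of $\mathbb R^{|C|-1}$ indexed by its edges. Put

$$u_i=\sum_{e\text{ leaves }i}v_e-\sum_{e\text{ enters }i}v_e,$$

so that $u_i=0$ outside $C$. For every edge $e=\{i,j\}$ of $\mathcal G$, set

$$A_e=\begin{cases}P^\perp[u_i-u_j]+P[v_e],& e\text{ is a tree edge},\\ P^\perp[u_i-u_j],&\text{otherwise}.\end{cases} \tag{3}$$

Choose $\rho$ so that $\rho^\top u_i=\theta_i$ for all $i$. This is possible because every zero-sum vector on a tree is the net outflow of some flow $(\rho^\top v_e)_e$.

Let $\mathcal C$ be the family of all triples if $\mathcal G$ is 2-connected. Otherwise, let it be the family of all connected sets of at least three vertices.

> **Algorithm 1.**
> 1. Offline, for each $C\in\mathcal C$ and each $\theta$ in a basis of $\mathcal P_C$, form the block (3).
> 2. Assemble the blocks, publish the weights, and set $\sigma=1/(4\Delta)$.
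> 3. Each agent chooses its virtual state and runs (1).

**Remark 1.** If $\mathcal G$ is 2-connected, each triple contributes two blocks of dimension two. There are at most $n\Delta(\Delta-1)/2$ triples, so $D\le2dn\Delta^2$. In general, $D\le dn^22^n$.

## 4. Average Consensus Analysis

**Theorem 1.** The profile of Algorithm 1 is admissible, and convergence is exponential. If $\mathcal G$ is 2-connected, it achieves full consensus.

We first reduce the claim to single blocks.

**Lemma 2.** With $\sigma=1/(4\Delta)$, a profile assembled from sound blocks is admissible and converges exponentially. If all blocks are rigid, it achieves full consensus.

*Proof.* The weights have norm at most 2, so $\lambda_{\max}(L)\le4\Delta$. The null vectors decompose over the blocks and over the $d$ copies. Apply Lemma 1(b). ∎

*Proof of Theorem 1.* Let $z$ be a null vector of the block (3).

For a tree edge $e$ from $i$ to $j$, we have $v_e^\top(u_i-u_j)=2$. The two projections in (3) then have no common nonzero kernel vector, so $A_e$ is positive definite. Hence $z$ is constant on $C$. After subtracting this constant, we may assume $z=0$ on $C$.

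Edges with both ends outside $C$ have weight $I$. So $z$ takes a single value $z_B$ on each component $B$ of $\mathcal G-C$. If $i\in C$ is adjacent to $B$, then $z_B\in\operatorname{span}\{u_i\}$.

The vectors $u_i$, $i\in C$, are pairwise linearly independent. Indeed, they are nonzero, and two parallel ones would belong to vertices with the same incident tree edges. That is impossible in a tree with at least three vertices.

Thus $z_B=0$ if $B$ has two neighbors in $C$. Otherwise its only neighbor $i$ is a gate, and $\rho^\top z_B$ is a multiple of $\theta_i=0$. The block is therefore sound, and it is rigid if $C$ has no gates. Lemma 2 completes the proof. ∎

## 5. Privacy-preserving Analysis

The main result identifies the leakage exactly.

**Theorem 2.** Let $\mathcal G$ be connected with $n\ge3$.

(i) If two executions, possibly with different profiles, give a coalition $S$ the same observation, then their data satisfy $\Lambda_S(s)=\Lambda_S(\bar s)$.

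(ii) The profile of Algorithm 1 is optimally private.

For (ii) we use the following criterion, which is needed again in §6.

**Lemma 3.** Consider an admissible profile assembled from blocks. Suppose that, for each $C\in\mathcal C$, the patterns of the blocks' hidden modes on $C$ span a space containing $\mathcal P_C$. Then the profile is optimally private.

*Proof.* The hypothesis extends to all connected sets $C$ with $|C|\ge3$. Only the 2-connected case needs an argument. There, $\mathcal P_C$ is spanned by the vectors $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ over the edges inside $C$, and each such edge lies in a triple contained in $C$.

Now let $\Lambda_S(\bar s)=\Lambda_S(s)$. Each of the $d$ coordinates of $\bar s-s$ is a sum of vectors in the spaces $\mathcal P_C$, where $C$ ranges over the legitimate components with $|C|\ge3$. Combining hidden modes of the blocks gives a hidden mode $u$ of the assembled profile on $\mathcal V\setminus S$, with $Ru_i=\bar s_i-s_i$ for all $i$.

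Put $\bar x(0)=x(0)+u$. Then

$$\bar x(k)-x(k)=(1-2\sigma)^ku.$$

By (2), this difference changes neither the state of a member of $S$ nor any message sent to $S$. ∎

*Proof of Theorem 2.* (i) Put $u(k)=\bar x(k)-x(k)$. The two profiles agree on all edges incident with $S$, and equality of the observations gives

$$u_a(k)=0,\qquad A_{aj}u_j(k)=0\qquad(a\in S,\ j\in\mathcal N_a,\ k\ge0). \tag{4}$$

In both executions, all real states converge to the limit of $Rx_a(k)$. Hence $Ru_i(k)\to0$ for every $i$. Fix a legitimate component $C$. Every edge of $\partial C$ has an end in $S$.

*Sums.* In each execution, the flows on edges inside $C$ cancel in $\sum_{i\in C}x_i(k)$. The flows across $\partial C$ agree in the two executions, by (4). So $\sum_{i\in C}u_i(k)$ is constant in $k$. Applying $R$ and letting $k\to\infty$ gives $\sum_{i\in C}(\bar s_i-s_i)=0$. This also settles the case $|C|=1$.

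*Gates.* Suppose a component $B$ of $\mathcal G-C$ has $i$ as its only neighbor in $C$. Every edge of $\partial B$ joins $i$ to a member of $S$, so its weight annihilates $u_i(0)$. Lemma 1(a) gives $Ru_i(0)=0$.

*Pairs.* Let $C=\{i,j\}$. Since $u_i(k)+u_j(k)$ is constant,

$$w(k):=u_i(0)-u_i(k)=-\big(u_j(0)-u_j(k)\big).$$

By (4), the first expression is annihilated by the weights of $\partial C$ at $i$, and the second by those at $j$. Lemma 1(a) with $B=C$ gives $Rw(k)=0$. Letting $k\to\infty$ yields $Ru_i(0)=Ru_j(0)=0$.

(ii) In the block (3), the term $P^\perp[u_i-u_j]$ annihilates $u_i-u_j$. Hence $A_{ij}(u_i-u_j)$ equals $2v_e$ on a tree edge $e$ from $i$ to $j$, and vanishes on all non-tree edges. It follows that $Lu=2u$. If $i\in C$ and $j\notin C$, then $A_{ij}=P^\perp[u_i]$ annihilates $u_i$. So $u$ is a hidden mode on $C$ with pattern $\theta$, and Lemma 3 applies. ∎

**Corollary 1.** Constant weights can make agent $b$ private against $S$ if and only if $b$ is not exposed and some other agent in its legitimate component is not exposed. On a 2-connected graph, this means that the component has at least three agents. The criterion is the same for public and for secret weights.

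*Proof.* The condition holds exactly when $s_b$ can be varied arbitrarily with $\Lambda_S(s)$ fixed. Otherwise $\Lambda_S(s)$ determines $s_b$. ∎

The guarantee also has a statistical form, which allows inputs at every step.

**Proposition 1.** Take a profile satisfying the hypothesis of Lemma 3. Let $x(0)=w(0)$ and $x(k+1)=(I-\sigma L)x(k)+w(k+1)$. Suppose the virtual parts of the inputs $w_i(k)$ are independent $N(0,\tau^2I)$ vectors. Let $s(k)$ and $\bar s(k)$ be two sequences of real parts with $\Lambda_S(s(k))=\Lambda_S(\bar s(k))$ for all $k$. Then the Kullback–Leibler divergence between the laws of the two observations up to time $K$ is at most

$$\frac{c}{\tau^2}\sum_{k=0}^K\|\bar s(k)-s(k)\|^2,$$

where $c$ depends only on the graph and the profile.

*Proof.* In the proof of Lemma 3, the hidden mode can be chosen as a linear function of $\bar s-s$. Let $u(k)$ be the mode for time $k$. Adding $u(k)$ to $w(k)$ for every $k$ changes each state $x(k)$ by a hidden mode on $\mathcal V\setminus S$. The observation is therefore unchanged.

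Thus replacing $s$ by $\bar s$ has the same effect on the observation as shifting the Gaussian inputs by minus the virtual parts of the $u(k)$. By data processing, the divergence is at most $\sum_k\|u(k)\|^2/(2\tau^2)$. ∎

For a single input at time zero, Theorem 1 gives the exact average for every $\tau$. The divergence can then be made arbitrarily small with no loss of accuracy.

**Remark 2 (commuting weights fail).** On a cycle, consider a public admissible profile of commuting positive semi-definite weights. Then every single agent $a$ can determine all the data.

To see this, use a common eigenbasis to split (1) into scalar networks. If the positive edges of one scalar network do not connect the cycle, then $R$ annihilates its direction, by Lemma 1(a). Otherwise, take the difference of two executions with the same observation. In this network it vanishes at all times at $a$, and at the neighbors joined to $a$ by positive edges. The update rule then forces it to vanish at each successive vertex along positive edges, hence everywhere.

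## 6. Lifting Dimension Analysis

Let $D^*(\mathcal G,d)$ be the least dimension of an optimally private profile with symmetric positive semi-definite weights.

**Theorem 3.** Let $\mathcal G$ be 2-connected with $n\ge4$.

(i) We have $D^*\ge d\lfloor\Delta/2\rfloor$. If $\mathcal G$ is a cycle, then $dn\le D^*\le4dn$. The lower bounds hold for every admissible profile, even a secret one, that keeps all agents in legitimate components of size at least three private against every coalition.

(ii) If $\mathcal G$ is 3-connected, then $D^*\le324\,d\Delta^4$.

(iii) If $\mathcal G$ is 5-connected, then $D^*\le46\,d\Delta$. This bound is attained with weights whose ranks sum to at most $48\,dn\Delta$.

The upper bounds hold with full consensus and $\sigma=1/(4\Delta)$.

With public weights, a message can be encoded by $\operatorname{rank}A_{ij}$ numbers. On a regular 5-connected graph, (iii) therefore uses at most $96d$ numbers per message on average.

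For the upper bounds, many triples must share the same coordinates. Each hidden mode forces some weights to be singular, and these kernels could combine around cycles into a nonconstant null vector. We exclude this by a counting argument over a finite field.

### 6.1. Lower Bounds

*Proof of Theorem 3(i).* Let $j$ have degree $\Delta$. Choose $\lfloor\Delta/2\rfloor$ disjoint pairs $Y_1,Y_2,\dots$ of its neighbors. Agent $j$ is private against the coalition $\mathcal V\setminus(Y_r\cup\{j\})$. Comparing first messages shows that $R$ maps $\bigcap_{m\in\mathcal N_j\setminus Y_r}\ker A_{jm}$ onto $\mathbb R^d$. Choose a subspace $W_r$ of this intersection on which $R$ is bijective.

Suppose $\sum_rw_r=0$ with $w_r\in W_r$. For $m\in Y_r$, the matrix $A_{jm}$ annihilates all terms other than $w_r$, and hence also $w_r$. So every weight at $j$ annihilates $w_r$. Lemma 1(a) gives $Rw_r=0$, so $w_r=0$. The spaces $W_r$ are independent, and $D\ge d\lfloor\Delta/2\rfloor$.

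On a cycle, single-agent coalitions similarly give, for each edge $e$, a subspace $W_e\subseteq\ker A_e$ on which $R$ is bijective. If $\sum_ew_e=0$ with $w_e\in W_e$, then the $w_e$ are the increments of a null vector around the cycle. Lemma 1(a) gives $Rw_e=0$, so $w_e=0$. Hence $D\ge dn$. Algorithm 1 gives $D=4dn$, since a cycle has $n$ triples. ∎

### 6.2. Two Auxiliary Results

Fix a field $\mathbb F$. A *cochain* is an $\mathbb F$-valued function on ordered adjacent pairs with $t(i,j)=-t(j,i)$. A *gradient* is a cochain of the form $\nabla\phi$.

Let $\Gamma t$ list the sums of $t$ around the fundamental cycles of a fixed spanning tree. The map $\Gamma$ has integer coefficients, and over every field its kernel consists of the gradients. Let $T_X$ be the image under $\Gamma$ of the cochains supported on $\partial X$.

The next lemma says that these spaces form a subspace design in the sense of [15].

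**Lemma 4.** Partition $\mathcal V$ into *cells* in one of two ways: into single vertices if $\mathcal G$ is 3-connected, or into the edges of a matching and the unmatched vertices if $\mathcal G$ is 5-connected. Then, for every subspace $U$ of the range of $\Gamma$,

$$\sum_{X\text{ a cell}}\dim(T_X\cap U)\le6\dim U .$$

*Proof.* In both cases the cells are connected, and deleting at most two cells leaves $\mathcal G$ connected. Put $r=\dim U$, $h_X=\dim(T_X\cap U)$ and $h=\sum_Xh_X$. Choose a space $W_X$ of cochains supported on $\partial X$ that $\Gamma$ maps bijectively onto $T_X\cap U$. Define

$$Z=\Big\{\big((t_X),\phi\big):\ t_X\in W_X,\ \sum_Xt_X=\nabla\phi\Big\}.$$

Then $\dim Z\ge h-r+1$. In each element of $Z$, the function $\phi$ takes a single value $\phi_X$ on each cell.

For an edge $e$ from $i\in X$ to $j\in Y$, with $X\ne Y$, define a linear functional on $Z$ by

$$\pi_e=\phi_X-t_X(i,j)=\phi_Y-t_Y(j,i).$$

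Let $F_X=\operatorname{span}\{\pi_e:e\in\partial X\}$. Then $\dim F_X\le h_X+1$. Every $\pi_e$ equals 1 at the element with $t=0$ and $\phi\equiv1$, so any two distinct functionals $\pi_e$ are linearly independent.

Suppose all $\pi_e$ with $e\in\partial X$ take the same value at some element of $Z$. Then $t_X$ is a multiple of $\nabla\mathbf 1_X$. As $\Gamma$ is injective on $W_X$, it follows that $t_X=0$, and the common value is $\phi_X$. In particular, the spaces $F_X$ together span the dual space $Z^*$.

Call $X$ *active* if $\dim F_X\ge2$. At an inactive cell all the functionals coincide, so $t_X=0$ throughout $Z$. If at most three cells are active, then $\dim Z\le3r+1$ and $h\le4r$. Assume from now on that at least four cells are active.

The *multiplicity* of a functional is the number of active cells $X$ such that it equals $\pi_e$ for some $e\in\partial X$. Consider a component of the subgraph formed by the inactive cells. All edges between cells that touch this component carry the same functional. The component is adjacent to at least three active cells, since otherwise deleting two cells would disconnect $\mathcal G$. Hence every $\pi_e$ has multiplicity at least two, and at least three if $e$ has an inactive end. In particular, the active cells alone span $Z^*$.

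Order the active cells uniformly at random. Let $\nu_X$ be the increase in dimension when $F_X$ is added to the sum of the earlier spaces, so that $\sum_X\nu_X=\dim Z$. Choose a basis of $F_X$ among its functionals $\pi_e$. A basis element of multiplicity $\mu$ already occurs at an earlier cell, except with probability $1/\mu$. There are three cases.

- If $m=\dim F_X\ge3$, then $\mathbb E\nu_X\le m/2\le\frac34(m-1)\le\frac34h_X$.
- If $\dim F_X=2$ and some functional at $X$ has multiplicity at least three, include it in the basis. Then $\mathbb E\nu_X\le\frac13+\frac12\le\frac56h_X$.
- Otherwise $\dim F_X=2$ and all functionals at $X$ have multiplicity two. Then all cells adjacent to $X$ are active, and edges to different cells carry different functionals. There are at least three adjacent cells, and any two of them supply a basis of $F_X$. Among $X$ and three of these cells, $X$ comes first with probability $1/4$ and second with probability $1/4$. So $\mathbb E\nu_X\le\frac24+\frac14\le\frac34h_X$.

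Therefore $h-r+1\le\dim Z\le\frac56h$, which gives $h\le6r$. ∎

**Lemma 5.** Let $\xi\mapsto(t_\alpha(\xi))_{\alpha\in\mathcal I}$ be a linear map with integer coefficients from finitely many variables to tuples of cochains. Fix a prime $p\ge3|\mathcal I|$ and a positive integer $K$. Over $\mathbb F_p$, define the *rank* of $\xi$ as $\dim\operatorname{span}\{\Gamma t_\alpha(\xi):\alpha\in\mathcal I\}$.

Suppose that only $\xi=0$ has rank zero, and that at most $|\mathcal I|^rp^{Kr}$ vectors have rank $r$ for each $r\ge1$. Then there are $q_\alpha\in\mathbb Z^{K+1}$ such that, over $\mathbb R$, the vector-valued cochain $\sum_\alpha t_\alpha(\xi)q_\alpha$ is a gradient only for $\xi=0$.

*Proof.* Choose the entries of the $q_\alpha$ independently and uniformly from $\{0,\dots,p-1\}$. For $\xi$ of rank $r$, the sum $\sum_\alpha\Gamma t_\alpha(\xi)\otimes q_\alpha$ vanishes modulo $p$ with probability $p^{-r(K+1)}$. The probability that it vanishes for some nonzero $\xi$ is at most

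$$\sum_{r\ge1}(|\mathcal I|/p)^r\le\tfrac12.$$

For some choice of the $q_\alpha$, the integer matrix of $\xi\mapsto\sum_\alpha\Gamma t_\alpha(\xi)\otimes q_\alpha$ thus has full column rank modulo $p$. It then has full column rank over $\mathbb R$. ∎

Both constructions below produce, for a path $i,j,l$, a hidden mode of the form

$$(u_i,u_j,u_l)=(v,\ v'-v,\ -v'), \tag{5}$$

where $v$ and $v'$ are nonzero and orthogonal. Its pattern is

$$(\rho^\top v)(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})+(\rho^\top v')(\mathbf 1_{\{j\}}-\mathbf 1_{\{l\}}).$$

We take two copies of each block, with read-outs $\rho_1$ and $\rho_2$. The determinant $(\rho_1^\top v)(\rho_2^\top v')-(\rho_1^\top v')(\rho_2^\top v)$ is a nonzero polynomial in the read-outs. For generic read-outs, the two patterns therefore span $\mathcal P_{\{i,j,l\}}$, for all the paths at once.

By Lemmas 2 and 3, it now suffices to construct rigid blocks that together carry a mode (5) on every triple.

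### 6.3. Three-connected Graphs

*Proof of Theorem 3(ii).* Each vertex lies in at most $\frac32\Delta(\Delta-1)$ triples. Greedy coloring divides the triples into at most $\frac92\Delta(\Delta-1)$ families of pairwise disjoint triples. We build one block for each family.

*Weights.* Fix a family and a spanning path in each of its triples. Let $\mathcal I$ be the set of path edges. Below we choose nonzero vectors $v_\alpha$, $\alpha\in\mathcal I$, such that the two vectors of each path are orthogonal. They define a vector $u^C$ of the form (5) for each triple $C$ of the family. Set

$$A_e=P^\perp\big[\{\nabla u^C(e):C\text{ in the family}\}\big],$$

and add $P[v_e]$ if $e\in\mathcal I$. The triples are disjoint, so the computations of §4 and §5 apply: each $u^C$ is a hidden mode on $C$, and the path edges have positive definite weights.

*Null vectors.* A null vector $z$ is constant on each triple. On the other edges, $\nabla z$ is a combination of the values of the modes at the two ends. Introduce a variable $\xi_{ab}$ for each edge $(a,b)$ such that $a$ lies in a triple $C$ of the family and $b\notin C$. Then

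$$\nabla z=\sum_{\alpha\in\mathcal I}t_\alpha(\xi)v_\alpha$$

for some real $\xi$. Here the two cochains belonging to $C$ are supported on $\partial C$, and their values on $(a,b)$ are the entries of $\xi_{ab}\varepsilon_a$. Along the path, $\varepsilon_a$ equals $(1,0)$, $(-1,1)$ and $(0,-1)$. These three vectors are pairwise independent over every field. Each triple has at most $3\Delta$ variables, and each $t_\alpha$ is supported on at most $2\Delta$ edges, namely those meeting $\alpha$.

*Counting.* Work over $\mathbb F_p$, and let $\xi$ have rank $r\ge0$. Choose $r$ indices whose vectors $\Gamma t_\alpha(\xi)$ form a basis of the span. Let $\mathcal E_0$ be the set of edges meeting these $r$ path edges. Let $U$ be the image under $\Gamma$ of the cochains supported on $\mathcal E_0$. Then $\dim U\le2\Delta r$, and $U$ contains every $\Gamma t_\alpha(\xi)$.

Call a vertex $a$ *special* if $T_{\{a\}}\cap U\ne0$. By Lemma 4, there are at most $12\Delta r$ special vertices. Since $\mathcal G-a$ is connected, a cochain supported on a nonempty proper subset of the edges at $a$ is not a gradient. In particular, the ends of the edges in $\mathcal E_0$ are special.

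Let $C$ be a triple of the family with no special vertex. Outside $\mathcal E_0$, its pair of cochains equals $\nabla\phi$ for some $\phi:\mathcal V\to\mathbb F_p^2$. No edge of $\mathcal E_0$ meets $C$, so we may take $\phi=0$ on $C$. Delete $C$ and $\mathcal E_0$ from $\mathcal G$, and let $B$ be a remaining component that is adjacent to $C$. Then $\phi$ has a single value $\phi_B$ on $B$, and

$$\xi_{ab}\varepsilon_a=-\phi_B\quad\text{for every edge with }a\in C,\ b\in B.$$

Suppose $a$ were the only neighbor of $B$ in $C$. Then $\nabla\mathbf 1_B$ would be the sum of a cochain supported on $\mathcal E_0$ and a nonzero cochain supported on the edges from $a$ to $B$. The latter omits the path edges at $a$, so $a$ would be special. Hence $B$ has two neighbors in $C$, which forces $\phi_B=0$. All variables of $C$ therefore vanish.

Thus $\xi$ is supported on at most $12\Delta r$ triples, and these are determined by the $r$ chosen indices. The hypotheses of Lemma 5 hold with $K=36\Delta^2$.

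*Choice of the vectors.* For a path with edges $\alpha,\beta$, put

$$v_\alpha=(q_\alpha,1,0),\qquad v_\beta=(q_\beta,-q_\alpha^\top q_\beta,1).$$

These vectors are nonzero and orthogonal. For a null vector $z$, the first $K+1$ coordinates of $\nabla z=\sum_\alpha t_\alpha(\xi)v_\alpha$ give $\xi=0$. So the block is rigid. Its dimension is $36\Delta^2+3$, and

$$D\le2d\cdot\tfrac92\Delta(\Delta-1)(36\Delta^2+3)\le324\,d\Delta^4.\qquad∎$$

### 6.4. Five-connected Graphs

*Proof of Theorem 3(iii).* Here one block serves all triples. Let $\mathcal I$ be the set of *arcs*, that is, ordered adjacent pairs. Below we choose nonzero vectors $v_{ij}\in\mathbb R^N$ such that distinct arcs sharing a vertex have orthogonal vectors.

*Weights.* For an edge $e=\{a,b\}$, let $H_e$ be spanned by

$$v_{am},\qquad v_{ma}-v_{m'a}\qquad(m,m'\in\mathcal N_a\setminus\{b\}),$$

and by the same vectors with $a$ and $b$ interchanged. Let $J_e$ be spanned by $H_e$, the vectors $2v_{ba}-v_{ma}$ for $m\in\mathcal N_a\setminus\{b\}$, and the same vectors with $a$ and $b$ interchanged. Set

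$$A_e=P[v_{ab},v_{ba}]+P^\perp[J_e]. \tag{6}$$

The space $H_e$ is orthogonal to $v_{ab}$ and $v_{ba}$. A vector in $J_e$ is orthogonal to $v_{ba}$ exactly when its coefficients on the generators $2v_{ba}-v_{ma}$ sum to zero. In that case, this part of the vector lies in $H_e$. The same holds with $a$ and $b$ interchanged, so $\ker A_e=H_e$.

*Hidden modes.* For a path $i,j,l$, take (5) with $v=v_{ij}$ and $v'=v_{lj}$. Then $u_i-u_j=2v_{ij}-v_{lj}$ lies in $J_{\{i,j\}}$, and similarly for the edge $\{l,j\}$. Hence

$$A_{ij}(u_i-u_j)=2v_{ij},\qquad A_{lj}(u_l-u_j)=-2v_{lj}.$$

For every other edge $e$ at a vertex $a$ of the path, $u_a\in H_e$. This includes the edge $\{i,l\}$ if it is present. So $u$ satisfies (2).

*Null vectors.* If $z$ is a null vector, then $\nabla z(e)\in H_e$ on every edge. Hence $\nabla z=\sum_{(i,j)\in\mathcal I}t_{ij}v_{ij}$ for real cochains that satisfy

$$t_{ij}\text{ is supported on }\partial\{i,j\},\qquad\sum_{i\in\mathcal N_j\setminus\{m\}}t_{ij}(j,m)=0\quad\text{for each arc }(j,m). \tag{7}$$

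The equations in (7) involve disjoint sets of unknowns. Eliminating one unknown from each gives a parametrization $t(\xi)$ with integer coefficients, which is bijective over every field.

*Counting.* Work over $\mathbb F_p$ with $p\ge3|\mathcal I|>\Delta$. Suppose every $t_{ij}$ in a solution of (7) is a gradient. Since $\mathcal G-\{i,j\}$ is connected, $t_{ij}=c_{ij}\nabla\mathbf 1_{\{i,j\}}$ for some scalar $c_{ij}$. Then (7) gives $\sum_{i\in\mathcal N_j\setminus\{m\}}c_{ij}=0$ for every $m\in\mathcal N_j$. For fixed $j$, all the $c_{ij}$ thus equal one value $c$, and $(|\mathcal N_j|-1)c=0$. So $c=0$.

Only $\xi=0$ therefore has rank zero. By linearity, $\xi$ is determined by the tuple $(\Gamma t_\alpha)_\alpha$.

To specify a tuple of rank $r$, first choose $r$ arcs whose entries form a basis of its span $U$. There are at most $|\mathcal I|^r$ choices. Next choose these entries, in at most $p^{(2\Delta-2)r}$ ways. The whole tuple then lies in $\bigoplus_{(i,j)\in\mathcal I}(T_{\{i,j\}}\cap U)$.

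By Vizing's theorem [17], the edges of a simple graph can be partitioned into $\Delta+1$ matchings. Apply Lemma 4 to each matching and count both arcs of every edge. The direct sum has dimension at most $12(\Delta+1)r$. So Lemma 5 applies with $K=14\Delta+10$, and provides vectors $q_\alpha\in\mathbb Z^{14\Delta+11}$.

*Orthogonalization.* We use a sequential construction in the style of [16]. Each arc shares a vertex with at most $\kappa=4\Delta-3$ other arcs. Choose $q'_\alpha\in\mathbb R^{2\kappa}$ one at a time, subject to two conditions:

- any $\kappa$ or fewer of the chosen vectors are linearly independent;
- $(q'_\alpha)^\top q'_\beta=-q_\alpha^\top q_\beta$ for every earlier arc $\beta$ that shares a vertex with $\alpha$.

At each step, the second condition consists of at most $\kappa$ independent linear equations. Its solutions form an affine space of dimension at least $\kappa$. Finitely many spans of at most $\kappa-1$ earlier vectors cannot cover this space, so the first condition can be maintained.

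Put $v_\alpha=(q_\alpha,q'_\alpha)$. These vectors have the required orthogonality. Since $\Delta\ge5$, their dimension satisfies $N=22\Delta+5\le23\Delta$. For a null vector $z$, the first $K+1$ coordinates of $\nabla z=\sum_\alpha t_\alpha v_\alpha$ force $t=0$. The block is rigid, and $D=2dN\le46d\Delta$.

*Rank.* Write each $P^\perp[J_e]$ as a sum of rank-one projections onto an orthonormal basis of $J_e^\perp$. Each summand imposes one linear equation on null vectors. The null space has codimension $N(n-1)$. We can therefore keep at most $N(n-1)$ summands, together with all the projections $P[v_{ab},v_{ba}]$, without changing the null space.

The deleted summands annihilate $J_e$, so the hidden modes are unaffected. The ranks in the assembled profile now sum to at most

$$2d\big(N(n-1)+2|\mathcal E|\big)\le48\,dn\Delta.\qquad∎$$

## 7. Example

Consider the five-agent network of [1], with edges $12,13,23,25,34,45$. It is 2-connected and has seven triples, so Algorithm 1 uses $D=28d$.

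For $C=\{3,4,5\}$ and the tree $3\to4\to5$, we have $u_3=(1,0)^\top$, $u_4=(-1,1)^\top$ and $u_5=(0,-1)^\top$. Formula (3) gives $A_{12}=I$ and

$$A_{34}=\tfrac15\begin{pmatrix}6&2\\2&4\end{pmatrix},\quad A_{45}=\tfrac15\begin{pmatrix}4&2\\2&6\end{pmatrix},\quad A_{13}=A_{23}=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad A_{25}=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The edges at agent 3 that leave $C$ carry only the second coordinate. The edge at agent 5 that leaves $C$ carries only the first. Together they enforce consensus, although none of them sees $u$.

The read-outs $(1,0)^\top$ and $(0,1)^\top$ give the patterns $(1,-1,0)$ and $(0,1,-1)$ on $C$. The coalition $\{1,2\}$ therefore learns only $s_3+s_4+s_5$. If agent 3 joins the coalition, then $s_4$ and $s_5$ are revealed under every admissible constant profile.

Now remove the edge $25$ and redesign the weights. Against the coalition $\{5\}$, agent 4 is a gate. The coalition learns $s_4$ and $s_1+s_2+s_3$, and nothing more.

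## 8. Concluding Remarks

For protocol (1) with constant weights, the leakage to an honest-but-curious coalition is at least $\Lambda_S$. One public positive semi-definite profile attains this limit for all coalitions at once. On 2-connected graphs, the threshold for privacy is a legitimate component of three agents. On 5-connected graphs, the necessary lifting is of order $d\Delta$.

The results assume a fixed graph that is known when the weights are designed, exact arithmetic, and no eavesdropping on links between legitimate agents. Convergence is exponential, but we have not bounded its rate. The optimal dimension remains open for graphs of connectivity three or four. It is also open whether polynomial dimension always suffices in the presence of cut vertices.
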